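\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Protecting voters' first choices under uncertainty: an impossibility theorem for ranked elections with four or more candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an election method that uses strict, complete rankings can assure a voter that she loses nothing by ranking her favorite first, even when she does not know how the others will vote. We require that for every utility function and every belief, correlations allowed, some optimal ballot has the favorite in first place. We prove that with four or more candidates, every deterministic, anonymous and neutral method with this property sometimes rejects a candidate who is ranked first by all but at most 13 voters, however large the electorate. Neither linearity nor monotonicity is assumed. If lotteries are allowed on a vanishing fraction of the possible tallies, as when ties are broken by lot, then in large electorates no fixed share of the first places below 100\% guarantees victory. The conclusion fails with three candidates, and it fails if ballots may rank several candidates first.
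\end{abstract}

\tableofcontents

\section{Introduction}

The theorem of Gibbard and Satterthwaite \cite{gibbard73,satterthwaite} shows that no reasonable ranked method can make a fully sincere ballot optimal in all circumstances. Advocates of ranked ballots usually promise much less. They say that a voter will be free to put her favorite first, whatever she does with the remaining places. The Gibbard--Satterthwaite Theorem does not rule this out, and Small \cite{small} asked which methods keep the promise. He used the following strengthening of the Favorite Betrayal Criterion discussed by Smith and Ossipoff \cite{survey}.

\begin{definition}
A method satisfies the \textbf{Strong Favorite Betrayal Criterion} (SFBC) if a voter who knows all the other ballots always has an optimal ballot on which her favorite stands alone in first place.
\end{definition}

Small sorted the linear methods of this kind into four types. He related two types to point systems that score first and second place equally, obtained a restriction on the third for monotonic three-candidate elections, and set the fourth aside. His examples suggest that the favorite is protected only when first place has little force. We prove a general theorem to this effect for voters who must vote before they know the other ballots.

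\begin{definition}
A method satisfies the \textbf{Robust SFBC} if, for every assignment of distinct utilities to the candidates and every probability distribution over the other ballots, some ballot that maximizes the voter's expected utility ranks her favorite first.
\end{definition}

To see the difference, give one point to each of the top two candidates on every ballot. Suppose that a voter has the preference $c\succ a\succ b\succ d$ and that $c$ has no chance. If she knows that the race is between $a$ and $d$, she can list $c$ first and $a$ second. If she knows only that $d$ will be in a close race with either $a$ or $b$, she needs the top two places for $a$ and $b$. So she betrays her favorite.

The Robust SFBC is nevertheless much weaker than strategy-proofness. Antiplurality voting, which elects the candidate with the fewest last places, satisfies it when ties are broken by a priority order. If the favorite is not last on a ballot, moving that candidate to the top changes nothing. If the favorite is last, the sincere ballot does at least as well in every election. But antiplurality voting can reject a candidate who is nearly everyone's first choice.

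We show that this defect cannot be repaired. \emph{With strict, complete rankings of at least four candidates, every deterministic, anonymous and neutral method that satisfies the Robust SFBC sometimes rejects a candidate ranked first by all but at most 13 voters} (Theorem~\ref{thm:main}). The constant depends on neither the number of voters nor the number of candidates. If chance is used on a sufficiently small fraction of the tallies, the same holds in large electorates with 13 replaced by any fixed positive fraction of the voters (Theorem~\ref{thm:lot}). This covers all strictly ranked methods in Small's framework, of all four types (Theorem~\ref{thm:linear}). Our criterion is stronger than his, and we make no claim about methods that satisfy only the SFBC.

The earlier impossibility results on favorite betrayal that we know of have circulated informally. Venzke showed a conflict with the Condorcet criterion, and Simmons and Smith showed a conflict with immunity to clones under further assumptions. Particular methods are examined in \cite{survey} and, for multiwinner elections, in \cite{lieberman}. Other weakenings of strategy-proofness for imperfectly informed voters include strategic simplicity \cite{borgersli}, regret-free truth-telling \cite{regret}, and resistance to safe manipulation \cite{yoshimura}. Our criterion is also related to implementation in undominated strategies \cite{mmrs}, where the designer may choose the form of the ballot. Beno\^it \cite{benoit} used near-unanimity in an impossibility theorem that requires the whole ranking to be sincere. Here only the first place has to be.

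\section{Ballot Design}

There is a set $A$ of $m$ candidates, and there are $n$ voters. A \emph{ballot} is a strict ranking of all of $A$, written as a word with the first choice on the left. Preferences are written in the same way. To \emph{promote} a candidate is to move that candidate to first place and keep the others in order.

A \emph{renaming} is a permutation $\sigma$ of $A$, and it acts on ballots in the obvious way. Any two ballots are renamings of one another. Our proof depends on this fact, so it does not cover ballots that may be truncated or that carry extra marks.

\section{Criteria}

We use the following criteria.

\begin{enumerate}
\item Anonymity: A method sees only the number of ballots of each kind. A \emph{profile} is therefore a multiset of ballots. We write $P+B$ for the profile $P$ with the ballot $B$ added, and $kB$ for $k$ copies of $B$.

\item Neutrality: Renaming the candidates renames the outcome. Deterministic methods that are both anonymous and neutral exist only for some $m$ and $n$ \cite{moulin}. We therefore allow a deterministic method to consult a tie-breaking order $\tau$, and require $f(\sigma P,\sigma\tau)=\sigma f(P,\tau)$. If the method does consult $\tau$, the belief in the Robust SFBC is a joint distribution over the other ballots and $\tau$. Section~\ref{sec:ties} treats ties broken by an independent lottery instead.

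\item Near-Unanimity: A candidate wins whenever at most 13 ballots fail to rank that candidate first. This is possible only if $n\ge 27$.
\end{enumerate}

We do not assume that victory is decided by linear inequalities, that only the proportions of the ballots matter, or that raising a candidate helps that candidate.

\section{Outline}

In Section~\ref{sec:formalism} we replace beliefs and utilities by a dominance condition on ballots. In Section~\ref{sec:structure} we use counting arguments to show that, under Near-Unanimity, every ballot must act as a ranking, and that dominating ballots must have a very particular form. In Section~\ref{sec:three} we find an election in which three candidates are almost tied. Twelve of its voters put a hopeless fourth candidate first, and by varying their ballots we reach a contradiction. Section~\ref{sec:ties} extends the result to lotteries, and Section~\ref{sec:limits} gives examples that mark its limits. Each theorem is stated at the end of its proof.

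\section{Formalism}\label{sec:formalism}

\subsection{From Beliefs to Dominance}

The first step is a standard use of the minimax theorem \cite{pearce} and of very risk-averse utilities \cite{borgers}. We allow lotteries here because we will need them later.

Call a specification of the other ballots (and of $\tau$, if it is used) a \emph{scenario}. There are finitely many scenarios, and in each of them every ballot yields a lottery over $A$. Let $\eta$ be the least positive probability in any of these lotteries. Fix a ballot $B$ and a preference $x_1\succ\dots\succ x_m$. Give $x_j$ the utility $-K^j$, where $K>m!/\eta$, and let $U_\omega(C)$ be the expected utility of the ballot $C$ in scenario $\omega$.

Suppose that the Robust SFBC holds. Against every distribution over scenarios, some ballot headed by $x_1$ does at least as well as $B$. By the minimax theorem, there is a distribution $\lambda$ on the ballots headed by $x_1$ such that
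\begin{equation}\label{eq:minimax}
\sum_C\lambda(C)\,U_\omega(C)\ \ge\ U_\omega(B)\qquad\text{for all }\omega.
\end{equation}
Choose $B'$ with $\lambda(B')\ge 1/m!$. If $x_j$ is the worst possible winner under $B$ in scenario $\omega$, the right side of (\ref{eq:minimax}) is at least $-K^j$. If $B'$ could elect a worse candidate in that scenario then, as all utilities are negative, the left side would be at most $-\eta K^{j+1}/m!<-K^j$. This proves:

\begin{theorem}\label{thm:dominance}
Suppose that a method satisfies the Robust SFBC. For every preference and every ballot $B$ there is a ballot $B'$, headed by the favorite, such that in every scenario the worst possible winner under $B'$ is at least as good as the worst possible winner under $B$.
\end{theorem}

For a deterministic method this says that $B'$ does at least as well as $B$ in every scenario. The converse then holds too, as we see by taking $B$ to be an optimal ballot.

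\subsection{Families of Rules}

A \emph{rule} is a map $f$ from $n$-voter profiles to $A$. Its renaming by $\sigma$ is the rule $P\mapsto\sigma f(\sigma^{-1}P)$. Let $\cF$ be a set of rules that is closed under renaming. A \emph{situation} is a map from ballots to candidates of the form
\[
h(B)=f(P+B),
\]
where $f\in\cF$ and $P$ has $n-1$ ballots. The set $\cH$ of situations is finite. Each renaming permutes it, sending $h$ to the map $B\mapsto\sigma h(\sigma^{-1}B)$.

\begin{definition}
A ballot $B'$ \textbf{dominates} $B$ for the preference $\succ$ if $h(B')\succeq h(B)$ for all $h\in\cH$. The family $\cF$ is \textbf{protective} if, for every ballot $B$ and preference $\succ$, some ballot headed by the favorite of $\succ$ dominates $B$ for $\succ$.
\end{definition}

By Theorem~\ref{thm:dominance}, a deterministic, anonymous and neutral method that satisfies the Robust SFBC gives a protective family, consisting of the rules $f(\cdot,\tau)$.

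\subsection{Weights}

The \emph{weight} $w_B(x)$ is the number of situations $h$ with $h(B)=x$. Since $w_{\sigma B}(\sigma x)=w_B(x)$, all ballots have the same list of weights, up to order. Call a set $S\subseteq A$ \emph{heavy} for $B$ if no candidate outside $S$ has a larger weight than a candidate in $S$.

Suppose that $B'$ dominates $B$ for $\succ$, and that $S$ is an initial segment of $\succ$. Then $h(B)\in S$ implies $h(B')\in S$. If $S$ is also heavy for $B$, its total weight under $B'$ cannot exceed its total weight under $B$. So no further situation can have $h(B')\in S$, and we obtain:

\begin{theorem}\label{thm:heavy}
If $B'$ dominates $B$ for $\succ$, and $S$ is an initial segment of $\succ$ that is heavy for $B$, then in every situation $h(B)\in S$ if and only if $h(B')\in S$.
\end{theorem}

\section{Voter Incentives and Ballot Structure}\label{sec:structure}

\textbf{Standing assumptions.} In this section, and in the next up to Theorem~\ref{thm:sperner}, we assume that $m\ge4$, that $\cF$ is protective, and that a fixed rule $f\in\cF$ satisfies Near-Unanimity. We will derive a contradiction.

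At this point the lower places on a ballot could mean anything. A method might use their order to encode some quite different message. We first show that it cannot.

\subsection{Two-Candidate Contests}

An \emph{$xy$-contest} is a situation whose set of values is exactly $\{x,y\}$, where $x\ne y$. Let $D_B(x,y)$ be the number of $xy$-contests with $h(B)=x$, minus the number with $h(B)=y$. Then
\begin{equation}\label{eq:sym}
D_B(y,x)=-D_B(x,y),\qquad D_{\sigma B}(\sigma x,\sigma y)=D_B(x,y).
\end{equation}
If $B'$ dominates $B$ for $\succ$, then
\begin{equation}\label{eq:mono}
D_{B'}(x,y)\ge D_B(x,y)\qquad\text{whenever }x\succ y.
\end{equation}

Write $C\xrightarrow{xy}C'$ if, in every situation, replacing the ballot $C$ by $C'$ either leaves the winner unchanged or changes it from $x$ to $y$. Suppose that this holds, with $C$ headed by $x$ and $C'$ by $y$. Near-Unanimity gives $f(nC)=x$ and $f(nC')=y$. Replacing the ballots one at a time, we find a profile $P$, made of copies of $C$ and $C'$, with $f(P+C)=x$ and $f(P+C')=y$.

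For an arbitrary ballot $B$, Near-Unanimity gives $f((n-1)C+B)=x$. Replacing copies of $C$ by $C'$ then shows that $f(P+B)\in\{x,y\}$. Hence:

\begin{theorem}\label{thm:pivot}
Under the standing assumptions, if $C$ is headed by $x$, $C'$ is headed by $y\neq x$, and $C\xrightarrow{xy}C'$, then some $xy$-contest has $h(C)=x$ and $h(C')=y$.
\end{theorem}

\subsection{A Ballot Favors Its First Choice}

Let $B$ be headed by $x$, and let $y\ne x$. We will show that $D_B(x,y)>0$. Fix a ranking $W$ of the other $m-2$ candidates. Starting from $B_0=B$, choose ballots $B_1,B_2,\dots$ as follows. For odd $j$, the ballot $B_j$ is headed by $y$ and dominates $B_{j-1}$ for the preference $yxW$. For even $j$, it is headed by $x$ and dominates $B_{j-1}$ for $xyW$.

If we merge $x$ and $y$ into one outcome, these two preferences coincide. In each situation the merged outcome can therefore only improve along the sequence. As $\cH$ is finite, the merged outcomes are all eventually constant. So for a large even $j$, the ballots $C=B_j$ and $C'=B_{j+1}$ satisfy $C\xrightarrow{xy}C'$.

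It follows that $D_C$ and $D_{C'}$ agree on every pair other than $\{x,y\}$. By Theorem~\ref{thm:pivot}, $D_C(x,y)>D_{C'}(x,y)$. By (\ref{eq:sym}), the entries of $D_C$ and those of $D_{C'}$ have the same sum of squares. Therefore $D_{C'}(x,y)=-D_C(x,y)$, and $D_C(x,y)>0$.

We now compare $C$ with $B$. Both are headed by $x$, so (\ref{eq:sym}) gives
\[
\sum_{z\ne x}D_B(x,z)=\sum_{z\ne x}D_C(x,z).
\]
Both preferences put $x$ above every $z\notin\{x,y\}$, so (\ref{eq:mono}) gives $D_C(x,z)\ge D_B(x,z)$ for these $z$. Thus $D_B(x,y)\ge D_C(x,y)>0$.

\begin{theorem}\label{thm:first}
Under the standing assumptions, if $B$ is headed by $x$, then $D_B(x,y)>0$ for all $y\ne x$.
\end{theorem}

\subsection{Every Ballot Acts as a Ranking}

Let $B$ be any ballot, and let $x\ne y$ satisfy $w_B(x)\ge w_B(y)$. List the candidates by decreasing weight, with $x$ before $y$, and let $S$ be the initial segment of this list that ends at $x$. Let $\succ$ be the list with $x$ promoted, and let $B'$ be a ballot headed by $x$ that dominates $B$ for $\succ$.

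The set $S$ is heavy for $B$ and is an initial segment of $\succ$. It contains $x$ but not $y$. By Theorem~\ref{thm:heavy}, every $xy$-contest has the same winner under $B$ and $B'$. Theorem~\ref{thm:first} now gives
\[
D_B(x,y)=D_{B'}(x,y)>0.
\]

Since $D_B$ is antisymmetric, no two candidates have the same weight. Let $\rho(B)$ be the ranking by decreasing weight. It puts $x$ above $y$ exactly when $D_B(x,y)>0$. By Theorem~\ref{thm:first}, it has the same first choice as $B$. Also $\rho(\sigma B)=\sigma\rho(B)$, so $\rho$ maps the set of ballots onto itself and is a bijection.

We may therefore relabel each ballot $B$ as $\rho(B)$. Formally, we replace each rule $g\in\cF$ by $P\mapsto g(\rho^{-1}P)$. Because $\rho$ preserves first choices and commutes with renaming, the standing assumptions still hold. After the relabeling, $B$ ranks $x$ above $y$ exactly when $D_B(x,y)>0$. Together with (\ref{eq:mono}), this gives:

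\begin{theorem}\label{thm:ranking}
Under the standing assumptions, the ballots can be relabeled so that the following hold. Every initial segment of a ballot is heavy for that ballot. If $B'$ dominates $B$ for $\succ$, then each pair of candidates that $B$ and $\succ$ order in the same way is also ordered that way by $B'$.
\end{theorem}

We assume from now on that this relabeling has been made.

\subsection{The Form of a Dominating Ballot}

We draw three consequences from Theorem~\ref{thm:ranking}.

First, let $\succ$ be the ranking obtained from $B$ by promoting $x$. It agrees with $B$ on all pairs that do not contain $x$. So the dominating ballot headed by $x$ must be $\succ$ itself.

Second, suppose that the promoted candidate is among the first $k$ on $B$. The initial segments of $B$ of size at least $k$ are then initial segments of $\succ$, and Theorem~\ref{thm:heavy} applies to each of them. So a candidate below place $k$ wins after the promotion exactly when that candidate wins before it. Every rearrangement of the first $k$ places is a sequence of such promotions.

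Third, let $B=pqrsW$, where $W$ ranks the other $m-4$ candidates, and take the preference $sprqW$. A dominating ballot headed by $s$ must keep $p$ above $q$ and $r$, and it must end in $W$. So it is $sprqW$ or $spqrW$. Dominance is preserved by renaming, so a choice that works for one ballot $B$ works for all of them.

\begin{theorem}\label{thm:moves}
Under the standing assumptions, and after relabeling:
\begin{enumerate}
\item[(a)] If $B'$ is obtained from $B$ by a promotion, then $B'$ dominates $B$ for the preference $B'$.
\item[(b)] Rearranging the first $k$ places of a ballot does not affect whether any given candidate below them wins.
\item[(c)] At least one of the following holds for all ballots $pqrsW$:
\begin{enumerate}
\item[(I)] $sprqW$ dominates $pqrsW$ for the preference $sprqW$;
\item[(II)] $spqrW$ dominates $pqrsW$ for the preference $sprqW$.
\end{enumerate}
\end{enumerate}
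\end{theorem}

\section{Three-Way Races}\label{sec:three}

Fix four candidates $a,b,c,d$. All ballots displayed in this section end with the same ranking of the other $m-4$ candidates, which we omit. The letters $x,y,z$ denote $a,b,c$ in some order. We call the six ballots $xyzd$ \emph{ordinary}. A situation is \emph{narrow} if all its values lie in $\{a,b,c\}$.

\subsection{A Hopeless Fourth Candidate}

Suppose that at most 13 ballots of a profile are not ordinary, and that $f$ elects a candidate outside $\{a,b,c\}$. By Theorem~\ref{thm:moves}(b), that candidate still wins when we change every ordinary ballot to $abcd$. This contradicts Near-Unanimity.

Next, let $h$ be narrow, and replace $dxyz$ by $dyxz$. By Theorem~\ref{thm:moves}(b), this does not affect whether $z$ wins. The replacement can be made by promoting $y$ and then $d$. By Theorem~\ref{thm:moves}(a), if $y$ wins beforehand then $y$ or $d$ wins afterwards, and $d$ is excluded. We have shown:

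\begin{theorem}\label{thm:narrow}
Under the standing assumptions, if at most 12 of the $n-1$ ballots of $P$ are not ordinary, then the situation $B\mapsto f(P+B)$ is narrow. In a narrow situation, replacing $dxyz$ by $dyxz$ can change the winner only from $x$ to $y$.
\end{theorem}

\subsection{Pivotal Voters}

Call a narrow situation \emph{$z$-sensitive} if $h(dxyz)\ne h(dyxz)$. We will show that a voter who can affect the outcome with ordinary ballots is in a sensitive situation. This is the step that uses the protection owed to the supporters of $d$.

Suppose that a narrow situation $h$ is not sensitive for any of $a,b,c$. Write $e_z$ for the common value of $h(dxyz)$ and $h(dyxz)$. Suppose that some ordinary ballot elects $x$. Promoting $x$, and naming the other two candidates suitably, we get $h(xyzd)=x$. Promoting $d$ then gives $e_z=h(dxyz)=x$. We claim that $e_y=x$ as well, and we consider the two cases of Theorem~\ref{thm:moves}(c).

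In case (I), take $pqrs=xyzd$. Then $dxzy$ dominates $xyzd$ for the preference $dxzy$. So $h(dxzy)$ is $d$ or $x$, and hence it is $x$.

In case (II), take $pqrs=dxzy$. Then $ydxz$ dominates $dxzy$ for the preference $ydzx$. We know that $h(dyxz)=e_z=x$, so Theorem~\ref{thm:moves}(b) gives $h(ydxz)=x$. As $x$ is the worst of $a,b,c$ under this preference, $h(dxzy)=x$.

Thus, whenever an ordinary ballot elects $x$, we have $e_y=e_z=x$. If another ordinary ballot elected $y$, we would also have $e_z=y$, which is impossible. The same reasoning excludes $z$.

\begin{theorem}\label{thm:sensitive}
Under the standing assumptions, a narrow situation that is not constant on the ordinary ballots is $z$-sensitive for some $z\in\{a,b,c\}$.
\end{theorem}

\subsection{Three Panels of Voters}

Set aside twelve voters, in three panels of four. For each $z\in\{a,b,c\}$, fix which of the other two candidates is called $x$ and which is called $y$. In panel $z$, let $t_z$ voters cast $dyxz$ and let the others cast $dxyz$. We call $t=(t_a,t_b,t_c)\in\{0,\dots,4\}^3$ a \emph{setting}, and write $T(t)$ for these twelve ballots.

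Fix a profile $Q$ of $n-12$ ordinary ballots. By Theorem~\ref{thm:narrow}, the winner $f(Q+T(t))$ lies in $\{a,b,c\}$, and increasing $t_z$ can change it only from $x$ to $y$. In particular, whether $z$ wins does not depend on $t_z$.

We now use a form of Condorcet's paradox. Suppose that $a$ wins at a setting $(*,\beta,\gamma)$, that $b$ wins at $(\alpha,*,\gamma')$, and that $c$ wins at $(\alpha',\beta',*)$. Each starred entry can be changed freely. Consider the setting $(\alpha,\beta',\gamma)$.
\begin{itemize}
\item If $a$ wins there, then $a$ wins at $(\alpha',\beta',\gamma)$, where $c$ wins.
\item If $b$ wins there, then $b$ wins at $(\alpha,\beta,\gamma)$, where $a$ wins.
\item If $c$ wins there, then $c$ wins at $(\alpha,\beta',\gamma')$, where $b$ wins.
\end{itemize}
Each case is impossible, so:

\begin{theorem}\label{thm:two}
Under the standing assumptions, for each profile $Q$ of $n-12$ ordinary ballots, at most two candidates occur as $f(Q+T(t))$ when $t$ varies.
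\end{theorem}

\subsection{Where Three Victory Regions Meet}

Hold the panels at the middle setting $t^0=(2,2,2)$, and consider the profiles
\[
Q=i\,(abcd)+j\,(bcad)+k\,(cabd),\qquad i+j+k=n-12.
\]
These are the vertices of the usual subdivision of a triangle into small triangles. Adjacent vertices differ in one ballot. Label each vertex with $f(Q+T(t^0))$. This is a discrete version of the victory regions of Saari \cite{saari} and Small; see also \cite{baryshnikov} for topological proofs of impossibility theorems.

We use Sperner's lemma \cite{sperner}. It says that if the vertices of a triangulated triangle carry three labels, the corners have different labels, and each side uses only the labels of its two ends, then some small triangle has all three labels.

By Near-Unanimity, our corners are labeled $a$, $b$ and $c$. We travel from the corner $a$ to the corner $c$ by promoting $c$ on the ballots $abcd$, one at a time. By Theorem~\ref{thm:moves}(a), the winner can only move up the ranking $cabd$, so it remains $a$ or $c$. The same argument applies to the other two sides, since $bcad$ is a promotion of $cabd$ and $abcd$ is a promotion of $bcad$. Sperner's lemma gives:

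\begin{theorem}\label{thm:sperner}
Under the standing assumptions, there are profiles $Q_a,Q_b,Q_c$ of $n-12$ ordinary ballots, any two of which differ in one ballot, such that $f(Q_z+T(t^0))=z$ for each $z$.
\end{theorem}

\subsection{The Contradiction}

By Theorem~\ref{thm:two}, one of $b$ and $c$ loses at $Q_a$ in every setting. What follows is symmetric in $b$ and $c$, so suppose that it is $c$.

At $Q_c$, the candidate $c$ wins in the setting $t^0$. This remains true if we change $t_c$ arbitrarily and move $t_a$ and $t_b$ in the directions that favor $c$. So $c$ wins at $Q_c$ throughout a box of $3\times3\times5=45$ settings.

Let $P$ consist of the $n-13$ ballots common to $Q_a$ and $Q_c$, and put
\[
h_t(B)=f(P+T(t)+B).
\]
This situation is narrow. For each $t$ in the box, one ordinary ballot elects $c$ and another does not. By Theorem~\ref{thm:sensitive}, each of these 45 settings makes $h_t$ $z$-sensitive for some $z$.

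Now fix $z$ and the two coordinates of $t$ other than $t_z$. When $B$ is $dxyz$ or $dyxz$, the voter casting $B$ acts as a fifth member of panel $z$. By Anonymity, the winner depends only on how many of these five voters cast $dyxz$. By Theorem~\ref{thm:narrow}, the winner changes at most once as this number goes from 0 to 5. The situation $h_t$ is $z$-sensitive exactly when the change occurs between $t_z$ and $t_z+1$. This holds for at most one value of $t_z$.

So the box contains at most $3\cdot5$ settings that are $a$-sensitive, at most $3\cdot5$ that are $b$-sensitive, and at most $3\cdot3$ that are $c$-sensitive. But
\[
15+15+9=39<45.
\]
The standing assumptions are therefore contradictory, and we have our main result.

\begin{theorem}\label{thm:main}
Let $m\ge4$. No member of a protective family satisfies Near-Unanimity. In particular, suppose that a deterministic, anonymous and neutral method on strict, complete rankings satisfies the Robust SFBC. Then, for each tie-breaking order, there is a profile in which a candidate is ranked first on all but at most 13 ballots and loses.
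\end{theorem}

\section{Ties and Lotteries}\label{sec:ties}

We now consider an anonymous and neutral method $F$ that assigns a lottery to each profile. Beliefs concern only the other ballots, and the lottery is drawn independently. Call a profile \emph{tied} if its lottery has more than one possible winner. We will reduce to Theorem~\ref{thm:main} by grouping voters into blocs in a way that avoids all ties.

Let $m\ge4$ and $0<\varepsilon<1$, and put $M=m!$. Choose an integer $k\ge26/\varepsilon$, and let $J$ be the number of $k$-voter profiles. For large $n$, put
\[
\ell=\lceil(1-\varepsilon/2)n/k\rceil,\qquad r=n-k\ell,\qquad
\delta=\frac{(\varepsilon/2)^{M-1}}{2J}.
\]
Then $0\le r\le\varepsilon n/2$ and $r/n\to\varepsilon/2$. Suppose that $F$ satisfies the Robust SFBC, and that at most a fraction $\delta$ of the $\binom{n+M-1}{M-1}$ profiles of $n$ voters are tied.

For each $k$-voter profile $Q$, the map $R\mapsto R+\ell Q$ is injective on $r$-voter profiles. So at most $J\delta\binom{n+M-1}{M-1}$ profiles $R$ make $R+\ell Q$ tied for some $Q$. On the other hand,
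\[
\binom{r+M-1}{M-1}\Big/\binom{n+M-1}{M-1}\ \longrightarrow\ (\varepsilon/2)^{M-1}=2J\delta.
\]
For large $n$ there is therefore an $R$ such that $R+\ell Q$ is never tied. By Neutrality, each renaming $\sigma R$ has the same property.

Let $f_\sigma(Q)$ be the winner at $\sigma R+\ell Q$. These $k$-voter rules form a family that is closed under renaming. To see that it is protective, take a preference and a ballot $B$, and let $B'$ be the ballot given by Theorem~\ref{thm:dominance} for $F$. Replacing one $B$ by $B'$ in $Q$ amounts to making $\ell$ such replacements in the large election. The worst possible winner never becomes worse along the way, and the first and last profiles are not tied. So $B'$ dominates $B$.

By Theorem~\ref{thm:main}, some candidate is first on all but at most 13 ballots of some $Q$ and loses at $R+\ell Q$. In the large election, at most $r+13\ell\le\varepsilon n/2+13n/k\le\varepsilon n$ ballots fail to rank that candidate first.

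\begin{theorem}\label{thm:lot}
For every $m\ge4$ and $0<\varepsilon<1$ there are $\delta>0$ and $n_0$ with the following property. Suppose that an anonymous and neutral lottery method on strict, complete rankings, with $n\ge n_0$ voters, satisfies the Robust SFBC and is tied on at most a fraction $\delta$ of the profiles (counted as multisets). Then in some profile a candidate is ranked first by at least $(1-\varepsilon)n$ voters and has no chance of winning.
\end{theorem}

Under Small's Linearity and Decisiveness criteria, a tie requires one of a fixed finite list of nonzero linear forms in the ballot counts to vanish. If all coefficients of such a form are equal, it vanishes at no profile. Otherwise, pick two ballots with different coefficients. An $n$-voter profile at which the form vanishes is determined by the counts of the other $M-2$ ballots, so there are at most $(n+1)^{M-2}$ such profiles. The tied fraction is thus $O(1/n)$, and Theorem~\ref{thm:lot} applies.

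\begin{theorem}\label{thm:linear}
Let $m\ge4$ and $q<1$. Consider a method on strict, complete rankings that satisfies Small's Anonymity, Neutrality, Linearity and Decisiveness criteria, with ties settled by any anonymous and neutral lottery. Suppose that it elects every candidate ranked first by more than a fraction $q$ of the voters. Then it violates the Robust SFBC for all sufficiently large $n$.
\end{theorem}

\section{Limits of the Impossibility}\label{sec:limits}

We give three examples. In each of them, every ballot is dominated by one that puts the favorite at the top, so the favorite is protected under all beliefs.

\subsection{Three Candidates}

With three candidates, say that a candidate \emph{qualifies} if fewer than $n/3$ ballots rank that candidate last. At most two can qualify. If one qualifies, that candidate wins. If two qualify, a majority vote between them decides. The order $\tau$ settles a tied vote, and also the case in which each candidate is last on exactly $n/3$ ballots. A runoff of this kind is considered, and not pursued, in comments in the source file of \cite{small}. A candidate with more than two thirds of the first places always wins.

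Replacing $xyz$ by $yxz$ affects only the vote between $x$ and $y$. So $yxz$ dominates $xyz$ for any preference with $y\succ x$.

Now replace $xyz$ by $zxy$. If $z$ was winning, then afterwards $z$ qualifies, no new rival qualifies, and $z$ has lost no pairwise votes. So $z$ still wins. For the same reasons, the reverse replacement preserves a victory for $y$. Hence $zxy$ dominates $xyz$ for the preference $zxy$. For the preference $zyx$, pass from $xyz$ to $yxz$ and then to $zyx$. The method thus satisfies the Robust SFBC, and the hypothesis $m\ge4$ is necessary.

\subsection{Equal Rankings}

In Majority Choice Approval \cite{small}, a voter gives each candidate one of three grades. If some candidate has the top grade from a majority, the candidate with the most top grades wins. Otherwise the top two grades are counted together. Let $\tau$ break ties.

Raising the favorite to the top grade, with all other grades unchanged, can change the winner only to the favorite. A candidate who is alone in the top grade on a majority of the ballots wins. So when first place may be shared, protection under all beliefs is compatible with majority rule for any number of candidates.

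\subsection{Exact Unanimity}

Take the first candidate in $\tau$ as the incumbent, and let the others challenge in the order $\tau$. A challenger replaces the incumbent exactly when every ballot ranks the challenger higher. The final incumbent wins. This method elects any candidate ranked first by all voters.

Suppose that one voter promotes $x$. If $x$ is now the incumbent at some point, then $x$ is never replaced and wins. If not, the procedure runs just as it did before. So the Robust SFBC holds for every $m$, and the number 13 in Theorem~\ref{thm:main} cannot be replaced by 0.

\section{Conclusions}

With strict, complete rankings of four or more candidates, an anonymous and neutral method that rarely uses chance cannot, in large electorates, both protect first choices under all beliefs and guarantee victory to a candidate who has 99\% of them. This supports Small's view that protecting the favorite has a high price on a strictly ranked ballot. The conflict disappears when voters may rank a compromise candidate equal to their favorite.

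We do not know the least number that can replace 13, or whether Anonymity or Neutrality can be dropped. We also leave open what happens when beliefs must treat the other voters as independent, when ballots with a unique first choice may be truncated or carry extra information, and when lotteries are used on a substantial fraction of the profiles.

\end{document}
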